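# The Optimal Way to Pool Model Gaps in Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a structured bandit algorithm can gain by combining the evidence of several arms. The regret bound of Tirinzoni, Lazaric and Restelli for structured arm elimination (SAE) compares two models through the one arm on which they differ most. Asymptotic bounds instead add up the contributions of all arms. We determine the best rule that is valid for arbitrary structures in finite time. With $K$ arms, horizon $n$ and sorted model gaps $\Gamma_{(1)}\ge\dots\ge\Gamma_{(K)}$, the number of pulls per arm is of order

$$\min_{1\le s\le K}\ \frac{\log n+s\log(eK/s)}{\Gamma_{(1)}^2+\dots+\Gamma_{(s)}^2}.$$

A stopping rule added to SAE attains this rate, also in the anytime and constant-regret settings. Our main result is a matching lower bound against adaptive strategies, for every shape of the gap vector in which a fixed fraction of the entries vanish. It gives the price, up to constants, of replacing the maximum gap by any symmetric norm.

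## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ arms and tries to earn as much as the best arm would. When the arms are unrelated, each sub-optimal arm has to be ruled out from its own rewards (Lai and Robbins, 1985). In a *structured* bandit, the learner knows a set of models containing the true one, so the rewards of one arm can rule out another.

Two kinds of guarantees exist for general structures. The asymptotically optimal regret is the value of an optimization problem in which the evidence against a wrong model is *summed* over the arms (Graves and Lai, 1997; Combes et al., 2017; Degenne et al., 2020). Finite-time bounds of this kind carry extra terms, such as the logarithm of the number of models (Jun and Zhang, 2020). Confidence-based algorithms (Lattimore and Munos, 2014) can avoid such terms. In particular, Tirinzoni, Lazaric and Restelli (2020), henceforth TLR, proved that SAE discards an arm at the speed of the *single most informative* active arm, with an additive term of only $2K$. They asked whether the asymptotically optimal pull counts are compatible with good finite-time performance.

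In this paper, we determine how far the maximum in their bound can be moved towards the sum. We make four contributions. **1)** We define a pooled model gap and show that SAE with a stopping rule attains it, while keeping its original guarantee. **2)** We give an anytime version with constant regret when the optimal arm is informative. It retains the information from the other sub-optimal arms, which the anytime bounds of TLR lose. **3)** We prove a matching lower bound for each gap profile separately. **4)** We deduce that no symmetric, monotone rule for combining model gaps does better by more than a constant, provided a fixed fraction of the gaps vanish. For norms, this proviso is not needed.

The closest lower bound we know is due to Chen et al. (2017). In pure exploration, they show that the analogue of the asymptotic bound can be too small by a factor linear in $K$. This corresponds to the Euclidean case of our Corollary 2. Simchowitz et al. (2017) and Wagenmaker and Foster (2023) give other obstructions to reaching asymptotic rates early. In linear bandits, Katz-Samuels et al. (2020) replace union bounds by Gaussian widths, and Maiti et al. (2026) study the power of adaptive sampling.

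Scanning over all sparsity levels is familiar from sparse detection and estimation (Donoho and Jin, 2004; Bellec et al., 2018). In sparse detection, adaptive sampling removes the logarithmic factor (Haupt et al., 2011). We show that it cannot do so here, even though the learner only has to find the optimal arm.

## 2 Preliminaries

We use the notation of TLR. The arms are $\mathcal A=\{1,\dots,K\}$, with $K\ge2$ and rewards in $[0,1]$. A model $\theta$ has means $\mu_i(\theta)$ and a unique optimal arm $i^*(\theta)$. The learner knows a structure $\Theta$ containing the true model $\theta^*$, whose optimal arm is $i^*$ and whose sub-optimality gaps are $\Delta_i$. If $T_i(n)$ counts the pulls of arm $i$, the regret is $R_n=\sum_i\Delta_i\mathbb E[T_i(n)]$.

Let $\Theta_i^*$ be the set of models in which $i$ is optimal, and let $\mathcal A^*=\{i:\Theta_i^*\neq\emptyset\}$. The *model gaps* are $\Gamma_j(\theta)=|\mu_j(\theta)-\mu_j(\theta^*)|$, and

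$$\Psi(\Theta',\mathcal A')=\inf_{\theta\in\Theta'}\max_{j\in\mathcal A'}\Gamma_j^2(\theta),\qquad \Gamma_*=\inf_{\theta\in\Theta\setminus\Theta^*_{i^*}}\Gamma_{i^*}(\theta).$$

For $x\in\mathbb R^K$, we write $x_{(1)}\ge\dots\ge x_{(K)}$ for its sorted absolute values. The vector $x_{\mathcal A'}$ is obtained by zeroing the entries outside $\mathcal A'$.

**Structured arm elimination.** We take SAE with $\beta=4$, $\alpha=16$ and $n\ge64$. Initially the arms of $\mathcal A^*$ are active, and a *sweep* pulls each active arm once. Phase $h\ge 0$ ends after sweep $\lceil25\cdot4^h\log n\rceil$. At that point, an arm is deactivated unless it is optimal in some model that lies within $4\sqrt{\log n/T_j}$ of the empirical mean of every pulled arm $j$.

The analysis of TLR uses the deterministic sets $\mathcal A_0=\underline{\mathcal A}_0=\mathcal A^*$ and

$$\mathcal A_{h+1}=\big\{i\in\mathcal A_h:\Psi(\Theta_i^*,\underline{\mathcal A}_h\cup\{i\})<4^{-h}\big\},$$

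$$\underline{\mathcal A}_h=\Big\{i\in\mathcal A_h:\ k_\beta\inf_{\theta\in\Theta_i^*}\max_{j\in\mathcal A^*}\frac{\Gamma_j(\theta)}{2^{[h-\bar h_j-1]_+}}<2^{1-h}\Big\}\qquad(h\ge1).$$

Here $\bar h_j$ is the last $h$ with $j\in\mathcal A_h$, and $k_\beta=\frac13\sqrt{25+1/\log n}<1.7$. The arms available for discarding $i$ are $\mathcal A_i^*=\underline{\mathcal A}_{\bar h_i}\cup\{i\}$. This set always contains $i$ and $i^*$.

**Fact 1** (TLR, Lemma 1, Theorem 7 and proof of Theorem 3). *With probability at least $1-K(\log_2n+2)^2/n^2$, arm $i^*$ stays active and every $i\in\mathcal A^*\setminus\{i^*\}$ has two properties. It is pulled at most $1+100\log n/\Psi(\Theta_i^*,\mathcal A_i^*)$ times, and all arms of $\mathcal A_i^*$ are active whenever $i$ is.*

This yields their main bound,

$$R_n^{\rm SAE}\le\sum_{i\in\mathcal A^*\setminus\{i^*\}}\frac{100\,\Delta_i\log n}{\Psi(\Theta_i^*,\mathcal A_i^*)}+2K. \tag{1}$$

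Since $\Psi(\Theta_i^*,\{i,i^*\})\ge\Delta_i^2/4$, the sum is at most $400\sum_{i\ne i^*}\log n/\Delta_i$. We call an instance $(\theta^*,\Theta)$ *saturated* if $\mathcal A^*=\mathcal A$ and $\mathcal A_i^*=\mathcal A$ for all $i\ne i^*$. On such instances, (1) may use the gap of any arm.

## 3 Pooled Structured Arm Elimination

Let $\phi(s)=s\log(eK/s)$. We define the *pooled model gap* by

$$\Phi_n(x)=\max_{1\le s\le K}\frac{x_{(1)}^2+\dots+x_{(s)}^2}{\log n+\phi(s)},\qquad \Phi_n(\Theta',\mathcal A')=\inf_{\theta\in\Theta'}\Phi_n\big(\Gamma(\theta)_{\mathcal A'}\big).$$

> **Algorithm 1: Pooled SAE.** Run SAE. After sweep $t$, let $\tilde{\mathcal A}$ be the set of arms just pulled and $\hat\mu$ the vector of empirical means. Call $i\in\tilde{\mathcal A}$ *supported* if some $\theta\in\Theta_i^*$ satisfies $t\,\Phi_n\big((\hat\mu-\mu(\theta))_{\tilde{\mathcal A}}\big)\le4$. If exactly one arm is supported, pull it for all remaining steps.

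An unsupported arm is not dropped on its own, because its rewards may still be needed against other arms. The test is a convex constraint on the means and can be evaluated by sorting.

### 3.1 Examples

Suppose that $s$ arms have model gap $\gamma$ and the others have gap zero. Up to constants, the three ways of combining gaps prescribe the following numbers of sweeps.

| Largest gap | Pooled gap | Sum of squared gaps |
|---|---|---|
| $\dfrac{\log n}{\gamma^2}$ | $\dfrac{\log n}{s\gamma^2}+\dfrac{\log(eK/s)}{\gamma^2}$ | $\dfrac{\log n}{s\gamma^2}$ |

For $s=K/2$, pooling removes the factor $\log n$ at all horizons up to $e^K$. For $s=\sqrt K$ and $n=K^3$, it gains only a constant.

A second example is the profile $\gamma w$, where $w_j=\sqrt{\log(eK/j)}$. For every $s$ simultaneously, it has $s$ gaps of size at least $\gamma\sqrt{\log(eK/s)}$. Yet $\Phi_n(\gamma w)\le2\gamma^2$, so the different scales do not add up. This is the hardest case of the lower bound.

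### 3.2 Regret Analysis

Let $\Phi_n^*=\min_{j\in\mathcal A^*\setminus\{i^*\}}\Phi_n(\Theta_j^*,\mathcal A_j^*)$ and

$$\tau_i(n)=\min\Big\{\frac{100\log n}{\Psi(\Theta_i^*,\mathcal A_i^*)},\ \frac{16}{\Phi_n^*}\Big\}.$$

**Theorem 1.** *For every structure and $n\ge64$, Algorithm 1 satisfies*

$$R_n\le\sum_{i\in\mathcal A^*\setminus\{i^*\}}\Delta_i\tau_i(n)+2K.$$

The proof is in Appendix A. The bound is never larger than (1), and it does not depend on the number of models.

## 4 Anytime Pooling and Constant Regret

We use periods of increasing length, as TLR do. Each period restarts Algorithm 1 on the stored rewards. This keeps Fact 1 applicable without paying twice for a sample.

> **Algorithm 2: Anytime Pooled SAE.** Set $n_0=64$ and $n_{p+1}=\lfloor n_p^{3/2}\rfloor$. At the start of period $p$, let $N_j$ be the number of stored rewards of arm $j$. Call $j$ *certified* if $N_j\ge1$ and $j$ is optimal in every $\theta\in\Theta$ with $|\mu_j(\theta)-\hat\mu_j|\le\sqrt{2\log n_p/N_j}$. If some arm is certified, pull it $n_p$ times. Otherwise, simulate Algorithm 1 with horizon $n_p$. Feed it the stored rewards of each arm in order, and make a real pull only when these run out.

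**Theorem 2.** *Let $\bar t=(40K/\Gamma_*^2)^2$, with $\bar t=\infty$ if $\Gamma_*=0$. There is an absolute constant $C$ such that, for all $n\ge64$, Algorithm 2 satisfies*

$$R_n\le\sum_{i\in\mathcal A^*\setminus\{i^*\}}\Delta_i\max_{64\le n'\le\min\{n,\bar t\}^{3/2}}\tau_i(n')+CK.$$

The proof is in Appendix B. Since $\{i,i^*\}\subseteq\mathcal A_i^*$, this implies Theorems 4 and 5 of TLR up to constants.

## 5 Lower Bound

The term $\phi(s)$ enters Theorem 1 through a union bound over subsets of arms. Our main result shows that adaptive sampling cannot avoid it.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge C$ and $0\le g\le n^{-1/2}$. Let $c\ge\gamma_1\ge\dots\ge\gamma_K\ge0$ be a nonzero profile with at most $(1-\varepsilon)K$ nonzero entries and $K/\Phi_n(\gamma)\le\sqrt n$. Then there are a finite structure $\Theta$ of Bernoulli models and $\Delta\in[\gamma_1,C\gamma_1]$ such that:*

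*(a) The gap of every sub-optimal arm in every model lies in $[\Delta,3\Delta]$.*

*(b) For every $\theta^*\in\Theta_1^*$, the instance is saturated at all horizons and has $\Gamma_*=g$. Every $\theta\in\Theta\setminus\Theta_1^*$ satisfies $\Gamma_{(1)}(\theta)\in[2\Delta,3\Delta]$ and $\Gamma_{(j)}(\theta)\ge\gamma_j$ for all $j$.*

*(c) If a strategy has $\mathbb E_\theta[T_1(n)]\le n^{3/4}$ for all $\theta\in\Theta\setminus\Theta_1^*$, then its regret, averaged over $\theta^*\in\Theta_1^*$, is at least $cK\Delta/\Phi_n(\gamma)$.*

The strategy may be randomized and may know $\Theta$ and $n$. The condition in (c) is mild. It holds for every strategy that is super-fast convergent, meaning $\mathbb E_\theta[T_i(n)]\le c'\log n/\Delta_i^2(\theta)$, with $c'\le n^{1/4}/\log n$.

By (a) and (b), Theorem 1 matches this lower bound. For $g=n^{-1/2}$ we have $\log\bar t=O(\log n)$, so Theorem 2 matches it at every later horizon too.

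The construction, given in Appendix C, writes the mean of each arm with several digits. The digits in position $\ell$, read across the arms, form a word. This word belongs to a linear code if arm 1 is optimal, and to a coset of that code otherwise. The distance between the code and the coset forces many arms to differ. The dual distance keeps the coset hidden until the learner has sampled a constant fraction of the arms accurately.

Hiding a message in a coset is due to Ozarow and Wyner (1984), and using one code per digit to Imai and Hirakawa (1977). Our Fourier argument resembles those used for leakage-resilient secret sharing (Benhamouda et al., 2018). The case of a single parity check is close to the noisy-parity lower bound of Feige et al. (1994).

### 5.1 Optimality of the Pooled Gap

**Definition 1.** Fix a constant $A\ge800$. A *gap functional* is a map $F:[0,\infty)^K\to[0,\infty)$ that is permutation-invariant, nondecreasing in each coordinate, and satisfies $F(tx)=t^2F(x)$. It is *attainable* at horizon $n$ if some algorithm has regret at most $A\sum_{i\ne i^*}\log n/\Delta_i+AK$ on all instances and

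$$R_n\le\frac{\sum_i\Delta_i}{\inf_{\theta\in\Theta\setminus\Theta^*_{i^*}}F(\Gamma(\theta))}+AK$$

on all saturated instances.

By (1), $x_{(1)}^2/(100\log n)$ is attainable. By Theorem 1, so is $\Phi_n/16$. Hiding constants that depend on $A$, we obtain the following converses.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for $n\ge\max\{C,K^3\}$, every attainable $F$ satisfies $F(x)\le C\,\Phi_n(x)$ for all $x$ with at most $(1-\varepsilon)K$ nonzero entries.*

**Corollary 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^K$ invariant under permutations and sign changes, and let $\kappa=\max_{x\ne0}\|x\|/\|x\|_2$. For $n\ge\max\{C,K^3\}$, the infimum of the $\Lambda$ for which $\|\cdot\|^2/\Lambda$ is attainable is of order*

$$\kappa^2\log n+\|w\|^2 .$$

*The constants do not depend on the norm, on $K$, or on $n$.*

For the Euclidean norm, this price is $\log n+K$. For the Euclidean norm of the $s$ largest gaps, it is $\log n+s\log(eK/s)$. Hence $s$ arms can be pooled at no extra cost exactly when $s\log(eK/s)=O(\log n)$.

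**Remark 1.** Corollary 1 needs some restriction on the support. Run SAE, and give one uniformly drawn arm $K$ extra pulls in each sweep in which it is active. Commit as soon as the confidence interval from these pulls determines the optimal arm. This at most doubles the expected cost of the sweeps and attains $Kx_{(K)}^2/(16\log n)$. On constant vectors, that exceeds $\Phi_n$ by a factor of at least $K/(16\log n)$.

### 5.2 Comparison with the Asymptotic Bound

The Graves–Lai constant $C_{\rm GL}$ is the least value of $\sum_j z_j\Delta_j$ over $z\ge0$, subject to $\sum_j z_j\,{\rm kl}(\mu_j(\theta^*),\mu_j(\theta))\ge1$. The constraint ranges over the models that agree with $\theta^*$ on $i^*$ and have another optimal arm.

Apply Theorem 3 with $g=0$ and $s\le K/2$ equal nonzero gaps. By Pinsker's inequality, $z_j=1/(2s\gamma_1^2)$ is feasible, so $C_{\rm GL}\le3K\Delta/(2s\gamma_1^2)$. Every strategy covered by (c) therefore has, for some $\theta^*\in\Theta_1^*$,

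$$R_n\ge\frac{2c}{3}\,C_{\rm GL}\,\big(\log n+s\log(eK/s)\big).$$

With $s=\lfloor K/2\rfloor$, a regret of order $C_{\rm GL}\log n$ requires a horizon exponential in $K$.

With $s=\lfloor\sqrt K\rfloor$ and $n=K^3$, the lower bound is of order $K\log n/\Delta$. So (1) is tight here, although it is about $\sqrt K$ times larger than $C_{\rm GL}\log n$. These structures lie outside the worst-case classes for which TLR proved optimality.

## 6 Discussion

Replacing the largest model gap by the pooled gap improves the guarantee of SAE by a factor of up to $\min\{K,\log n\}$. Among the rules of Definition 1, no further improvement is possible except on vectors of nearly full support. This limit applies to all sampling rules, whether or not they are confidence-based.

Our lower bound is a worst case over structures with a given gap profile. A particular structure, such as one with few models, may be easier. The constants in Theorem 3 are very large, and we have not tried to optimize them. The sharp constants, and the optimal rate under a bound on the number of models, remain open.

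## A Proofs of Section 3

We begin with some properties of the pooled gap. Note that $\phi$ is increasing on $[1,K]$ and that $\phi(s)\ge s$ there.

**Lemma 1.**

*(i) $\sqrt{\Phi_n}$ is a norm, nondecreasing in each $|x_j|$.*

*(ii) $\Phi_n(x)\le\min\{x_{(1)}^2,\|x\|_2^2/\log n\}$ and $\Phi_n(w)\le2$.*

*(iii) Let $n\ge eK$, and let $s_0$ be the largest integer $s\le K$ with $\phi(s)\le\log n$. Then*

$$\sum_{j\le s_0}x_{(j)}^2\le2\Phi_n(x)\log n,\qquad x_{(j)}^2\le2\Phi_n(x)\,w_j^2\quad\text{for }j>s_0.$$

*Proof.* For (i), $\sqrt{\Phi_n(x)}$ is the maximum of $\|x_S\|_2/\sqrt{\log n+\phi(|S|)}$ over nonempty $S\subseteq\mathcal A$.

The first claim of (ii) follows from $\phi(s)\ge s$. For the second, $s!\ge(s/e)^s$ gives $\sum_{j\le s}w_j^2\le\phi(s)+s\le2\phi(s)$.

For (iii), take $s=s_0$ in the definition of $\Phi_n$. For $j>s_0$, take $s=j$ to get $jx_{(j)}^2\le2\phi(j)\Phi_n(x)$. ∎

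We draw all rewards in advance, as an independent i.i.d. sequence for each arm. Let $\xi_j(t)$ be the average of the first $t$ rewards of arm $j$, minus $\mu_j(\theta^*)$.

**Lemma 2.** *With probability at least $1-n^{-3}$, we have $t\,\Phi_n(\xi(t))\le4$ for all $t\le n$.*

*Proof.* Hoeffding's inequality gives $\mathbb P\{t\xi_j^2(t)>y\}\le2e^{-2y}$, hence $\mathbb E\,e^{t\xi_j^2(t)}\le3$. There are at most $e^{\phi(s)}$ sets of $s$ arms. A Chernoff bound for each set yields

$$\mathbb P\{t\,\Phi_n(\xi(t))>4\}\le\sum_{s=1}^Ke^{\phi(s)}3^se^{-4\log n-4\phi(s)}\le n^{-4}\sum_{s\ge1}(3/e^3)^s\le n^{-4}.$$

Now sum over $t\le n$. ∎

*Proof of Theorem 1.* Assume the events of Fact 1 and Lemma 2. Their failure contributes at most $K+1$ to the regret, since $(\log_2n+2)^2\le n$.

Arm $i^*$ is always active and is supported by $\theta^*$. So the algorithm can only commit to $i^*$.

Suppose that sweep $t=\lfloor16/\Phi_n^*\rfloor+1$ is completed. Take a sub-optimal $i\in\tilde{\mathcal A}$ and any $\theta\in\Theta_i^*$. Then

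$$\sqrt{t\,\Phi_n\big((\hat\mu-\mu(\theta))_{\tilde{\mathcal A}}\big)}\overset{(a)}\ge\sqrt{t\,\Phi_n\big(\Gamma(\theta)_{\tilde{\mathcal A}}\big)}-2\overset{(b)}\ge\sqrt{t\,\Phi_n^*}-2>2,$$

where (a) uses Lemma 1(i) and Lemma 2, and (b) uses $\mathcal A_i^*\subseteq\tilde{\mathcal A}$. Hence only $i^*$ is supported, and the algorithm commits.

Together with Fact 1, this shows that each sub-optimal arm $i\in\mathcal A^*$ is pulled at most $1+\tau_i(n)$ times. There are at most $K-1$ such arms, and the bound follows. ∎

## B Proof of Theorem 2

Let $E_p$ be the intersection of three events:

- the event of Fact 1 at horizon $n_p$;
- the event of Lemma 2 at horizon $n_p$;
- $|\xi_j(t)|\le\sqrt{2\log n_p/t}$ for all arms $j$ and all $t\le n_p$.

Then $\mathbb P(E_p^c)=O(Kn_p^{-2}\log^2n_p)$. Period $p$ makes at most $n_p$ real pulls. It starts with at most $n_p$ stored rewards and ends with at least $n_p$.

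Call period $p$ *good* if $E_p$ holds and, when $p\ge1$, so does $E_{p-1}$. The other periods contribute at most $\sum_p2n_{p+1}\mathbb P(E_p^c)=O(K)$ to the regret.

Under $E_p$, only $i^*$ can be certified in period $p$. Under $E_{p-1}$, the previous period leaves at least $\lfloor n_{p-1}/K\rfloor$ stored rewards of $i^*$. So if period $p$ is good and $n_{p-1}\ge\bar t$, then

$$N_{i^*}\ge\frac{n_{p-1}}{2K}\ge\frac{20\sqrt{n_{p-1}}}{\Gamma_*^2}>\frac{8\log n_p}{\Gamma_*^2}.$$

The interval of $i^*$ then has length less than $\Gamma_*$ and contains the true mean. Thus $i^*$ is certified and the period has no regret. Also, a period with $n_{p-1}\ge n$ starts after time $n$.

The remaining good periods have $n_p\le\min\{n,\bar t\}^{3/2}$. By the proof of Theorem 1, such a period reads only the first $1+\tau_i(n_p)$ rewards of a sub-optimal arm $i$. Each reward is obtained by a real pull only once. So all these periods together pull arm $i$ at most $1+\max_p\tau_i(n_p)$ times. ∎

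## C Proof of the Lower Bound

We use the constants

$$\delta=\varepsilon/2,\qquad Q\text{ a prime with }Q\ge2^{8/\delta},\qquad B=2Q,\qquad\zeta=\tfrac12Q^{-12/\delta}.$$

A constant $\eta\le\zeta/(120B^4)$ is fixed in Section C.3. We set $c=\min\{\eta^4/8,1/(224B^2)\}$ and take $C$ sufficiently large. All of these depend only on $\varepsilon$.

Write $\lambda=\log n$ and $m=1/\Phi_n(\gamma)$. By Lemma 1(ii), $m\ge1$, so $K\le\sqrt n$. Lemma 1 and the assumption $Km\le\sqrt n$ give

$$g\le m^{-1/2}\le\gamma_1\le\sqrt{2\lambda/m}. \tag{2}$$

### C.1 The Structure

We divide arms $2,\dots,K$ into $k_1$ *marker arms* and $k$ *code arms*, and we choose a vector $\gamma^{\rm head}\in\mathbb R^{k_1}$.

- If $\lambda\ge\varepsilon K/8$, take $k=0$ and $\gamma^{\rm head}=(\gamma_1,\dots,\gamma_{K-1})$. This contains all nonzero entries of $\gamma$, and its squared norm is at most $(\lambda+K)/m$.
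- Otherwise, take $k_1=\lfloor\varepsilon K/4\rfloor$, and let $\gamma^{\rm head}$ be $(\gamma_1,\dots,\gamma_{s_0})$ padded with zeros. This is possible because $s_0\le\lambda\le k_1$. Here $k\ge(1-\delta)K$, and $k$ is as large as we need because $K>8\lambda/\varepsilon$.

In both cases, using Lemma 1(iii) in the second,

$$k_1\ge\varepsilon K/8,\qquad\|\gamma^{\rm head}\|_2^2\le9\lambda/(\varepsilon m). \tag{3}$$

**Layers.** Suppose $k>0$. Let

$$a_\ell=7B^{\ell+1}/\sqrt m\quad(\ell\ge0),\qquad\rho_\ell=\exp(-B^{2\ell})\quad(\ell\ge1).$$

We use layers $0,\dots,L$, where $L$ is the first $\ell\ge0$ such that $a_\ell\ge2\gamma_1$ or $\rho_{\ell+1}<k^{-1/4}$. Thus $\rho_\ell\ge k^{-1/4}$ for $1\le\ell\le L$, and $L\le\log k$. By (2), $a_L\le7B\gamma_1$.

Since $\rho_\ell\le e^{-4Q^2}$ and $\delta/8\ge1/\log_2Q$, we have

$$\rho_{\ell+1}\le\rho_\ell/2,\qquad\rho_\ell\log(eQ/\rho_\ell^2)\le1/4,\qquad\sqrt{\rho_\ell}\,(1+2\log Q)\le\delta/8. \tag{4}$$

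Define $D^\perp=\delta k/4$ and

$$r_0=\lfloor(1-\delta/2)k\rfloor,\quad D_0=(1-\delta)k,\qquad r_\ell=\lfloor\rho_\ell k\rfloor,\quad D_\ell=\rho_\ell^2k\quad(\ell\ge1).$$

Fix nonzero vectors $y_\ell\in\mathbb F_Q^{r_\ell}$. The *weight* of a vector is its number of nonzero entries. The next lemma is the usual Gilbert–Varshamov argument.

**Lemma 3.** *For each layer there is a matrix $H_\ell\in\mathbb F_Q^{r_\ell\times k}$ such that:*

*(i) every $v$ with $H_\ell v=y_\ell$ has weight greater than $D_\ell$;*

*(ii) for every $u\ne0$, the vector $H_\ell^\top u$ has weight greater than $D^\perp$.*

*Proof.* Draw $H_\ell$ uniformly. Let $V(D)$ be the number of vectors of weight at most $D$. For $1\le D\le k$,

$$V(D)\le2^kQ^D\le Q^{D+\delta k/8},\qquad V(D)\le(eQk/D)^D.$$

Property (ii) fails with probability at most $Q^{r_\ell-k}V(D^\perp)\le Q^{-\delta k/8}$.

Property (i) fails with probability at most $Q^{-r_\ell}V(D_\ell)$. For $\ell=0$, this is at most $Q^{1-3\delta k/8}$. For $\ell\ge1$, (4) bounds it by $e^{-\rho_\ell k/2}e^{\rho_\ell k/4}\le\exp(-k^{3/4}/4)$.

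For large $k$, the two failure probabilities sum to less than one. ∎

**Models.** Consider arrays $x=(x_{\ell,j})$ with one digit in $\{0,\dots,Q-1\}\cong\mathbb F_Q$ for each layer $\ell$ and code arm $j$. Write $x_\ell$ for the word in layer $\ell$, and let

$$\mathcal X_0=\{x:H_\ell x_\ell=0\ \ \forall\ell\},\qquad\mathcal X_1=\{x:H_\ell x_\ell=y_\ell\ \ \forall\ell\}.$$

By Lemma 3(ii), each $H_\ell$ has full row rank. So each of these sets contains a fraction $Q^{-r}$ of all arrays, where $r=\sum_\ell r_\ell$. When $k=0$, both sets consist of the empty array.

The *offset* of code arm $j$ is $o_j(x)=\sum_\ell a_\ell x_{\ell,j}$, which is at most $Qa_L\le3.5B^2\gamma_1$. Let $\Delta$ be the power of two in $[14B^2\gamma_1,28B^2\gamma_1)$. Then $\Delta\le1/8$, and $g$, $\gamma_1$ and all offsets are at most $\Delta/4$.

Let $\theta(x)$ be the Bernoulli model with mean $\frac12$ on arm 1, mean $\frac12-\Delta$ on the marker arms, and mean $\frac12-\Delta-o_j(x)$ on code arm $j$.

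For $i\ne1$ and a cyclic shift $\sigma$ of the marker arms, obtain $\theta(x,i,\sigma)$ from $\theta(x)$ in three steps:

1. Lower the mean of arm 1 by $g$.
2. Lower the marker means by the entries of $\gamma^{\rm head}$, shifted by $\sigma$.
3. Set the mean of arm $i$ to $\frac12+\Delta$.

The structure is

$$\Theta=\{\theta(x):x\in\mathcal X_0\}\ \cup\ \{\theta(x,i,\sigma):x\in\mathcal X_1,\ i\ne1,\ \sigma\}.$$

The first set is $\Theta_1^*$. All means lie in $[\frac14,\frac34]$, and claim (a) is immediate.

*Proof of claim (b).* Fix $\theta^*=\theta(x)$ and $\theta=\theta(x',i,\sigma)$ in $\Theta$. Arm 1 has model gap $g$, so $\Gamma_*=g$. Before step 3, all model gaps are at most $\Delta/4$. Step 3 raises the gap of arm $i$ to a value in $[2\Delta,9\Delta/4]$. It therefore suffices to prove $\Gamma_{(j)}\ge\gamma_j$ before step 3.

The marker arms give this when $k=0$ or $j\le s_0$. So let $k>0$, $j>s_0$ and $\gamma_j>0$. Then $j\le(1-\varepsilon)K\le(1-\delta)^2K\le D_0$. Let $\ell\le L$ be the largest layer with $D_\ell\ge j$.

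By Lemma 3(i), the words $x_\ell$ and $x'_\ell$ differ on at least $j$ arms. On any such arm, let $\ell'\ge\ell$ be the highest layer in which the digits differ. The two offsets differ by at least

$$a_{\ell'}-(Q-1)\frac{a_{\ell'}}{B-1}\ge\frac{a_\ell}2 .$$

It remains to check that $a_\ell/2\ge\gamma_j$. This is clear if $a_\ell\ge2\gamma_1$. Otherwise, either $\ell<L$ and $j>\rho_{\ell+1}^2k$, or $\ell=L$ and $\rho_{\ell+1}<k^{-1/4}$. In both cases $k/j\le\rho_{\ell+1}^{-4}$. Since $K\le2k$, Lemma 1(iii) gives

$$\gamma_j^2\le\frac{2\log(eK/j)}m\le\frac{10B^{2\ell+2}}m\le\frac{a_\ell^2}4 .$$

Finally, write $2\Delta=2^{-h}$. For $i\ne1$, every model of $\Theta_i^*$ has its largest model gap at arm $i$, and this gap lies in $[2^{-h},\frac98 2^{-h}]$. Hence $\bar h_i=h$ for all $i\ne1$. Since $\frac98k_\beta<2$, we get $\underline{\mathcal A}_h=\mathcal A$, so the instance is saturated. ∎

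### C.2 The Coset Stays Hidden

A strategy for $\Theta$ can be run on any Bernoulli model. Let $P_0$, $P_1$ and $\bar P$ be the laws of its $n$-step history under $\theta(x)$, where $x$ is uniform on $\mathcal X_0$, on $\mathcal X_1$, and on all arrays, respectively. Let $N=\lfloor\eta^4Km\rfloor$.

**Lemma 4.** *If a strategy never makes more than $N$ pulls outside arm 1, then $P_0$ and $P_1$ are within total variation distance $1/5$.*

*Proof.* We may assume $k>0$. We work under the joint law of a uniform array $x$ and the history $\omega$. Let $T_j$ and $S_j$ be the number of pulls and the total reward of arm $j$.

Up to a factor that does not depend on $x$, the likelihood of $\omega$ is $\prod_j\mu_j^{S_j}(1-\mu_j)^{T_j-S_j}$, where $\mu_j=\mu_j(\theta(x))$. So, given $\omega$, the digit vectors of different code arms are independent.

**1) Most arms are lightly sampled.** For a code arm $j$, let

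$$G_j=\{T_j\le\eta^3m,\ \ |S_j-T_j\mu_j|\le\eta\sqrt m\},\qquad\pi_j=\mathbb P(G_j\mid\omega).$$

At most $\eta K\le2\eta k$ code arms have $T_j>\eta^3m$. By Kolmogorov's inequality, the centered sum of an arm leaves $[-\eta\sqrt m,\eta\sqrt m]$ within its first $\eta^3m$ rewards with probability at most $\eta/4$. Hence $\mathbb E\sum_j(1-\pi_j)\le3\eta k$.

Let $\mathcal H$ be the set of histories with $\sum_j(1-\pi_j)\le\zeta D^\perp$. By Markov's inequality, $\bar P(\mathcal H)\ge1-12\eta/(\zeta\delta)\ge0.9$.

**2) Every digit of such an arm remains uncertain.** Fix $\omega$, a code arm $j$, a layer $\ell$, and all digits of arm $j$ except $x_{\ell,j}$. As $x_{\ell,j}$ varies, $\mu_j$ stays in an interval of length at most $W=Qa_\ell\le4B^{\ell+2}/\sqrt m$.

Suppose that $G_j$ holds for some value of $x_{\ell,j}$. On this interval, the log-likelihood has derivative

$$\Big|\frac{S_j-T_j\mu}{\mu(1-\mu)}\Big|\le6\big(\eta\sqrt m+\eta^3mW\big).$$

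So it varies by at most

$$6W(\eta\sqrt m+\eta^3mW)\le120\,\eta B^{2\ell+4}\le\zeta B^{2\ell}.$$

Therefore each value of $x_{\ell,j}$ has conditional probability at least $e^{-\zeta B^{2\ell}}/Q$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$, and take coefficients $(v_{\ell'})$ with $v_\ell\ne0$. The average of $\chi(v_\ell z)$ over $z\in\mathbb F_Q$ is zero. Given $\omega$, the supposition above holds with probability at least $\pi_j$. Conditioning on the other digits thus gives

$$\Big|\mathbb E\Big[\chi\Big(\sum_{\ell'}v_{\ell'}x_{\ell',j}\Big)\,\Big|\,\omega\Big]\Big|\le1-\pi_je^{-\zeta B^{2\ell}}. \tag{5}$$

**3) The parity checks are almost uniform.** Fix $\omega\in\mathcal H$. For $u=(u_0,\dots,u_L)\ne0$ with $u_\ell\in\mathbb F_Q^{r_\ell}$, put

$$f(u)=\mathbb E\Big[\chi\Big(\sum_{\ell'}u_{\ell'}^\top H_{\ell'}x_{\ell'}\Big)\,\Big|\,\omega\Big].$$

This expectation factorizes over the code arms. Let $\ell$ be the *lowest* layer with $u_\ell\ne0$. By Lemma 3(ii), the support of $H_\ell^\top u_\ell$ has more than $D^\perp$ arms, so the average of $\pi_j$ over it is at least $1-\zeta$. By (5) and the inequality of arithmetic and geometric means,

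$$|f(u)|\le\big(1-(1-\zeta)e^{-\zeta B^{2\ell}}\big)^{D^\perp}.$$

At most $Q^{2k}$ vectors $u$ have lowest layer $0$. Each has $|f(u)|\le(2\zeta)^{D^\perp}=Q^{-3k}$.

At most $Q^{2\rho_\ell k}$ vectors have lowest layer $\ell\ge1$. Each has $|f(u)|\le\exp(-\delta\sqrt{\rho_\ell}\,k/8)$, because $\zeta\le\frac12$. By (4), they contribute at most $e^{-\rho_\ell k}$ in total. For large $k$, we conclude that

$$\sum_{u\ne0}|f(u)|\le Q^{-k}+L\exp(-k^{3/4})\le0.1 .$$

Fourier inversion now gives $Q^r\,\mathbb P(x\in\mathcal X_b\mid\omega)\ge0.9$ for $b\in\{0,1\}$. By Bayes' rule, the left side equals $P_b(\omega)/\bar P(\omega)$. Hence

$$\sum_\omega\min\{P_0(\omega),P_1(\omega)\}\ge0.9\,\bar P(\mathcal H)\ge0.81 .\qquad∎$$

### C.3 Proof of Theorem 3(c)

Let $\mathcal F$ be the event that fewer than $N$ of the $n$ pulls fall outside arm 1. We show that $P_0(\mathcal F)\le3/4$.

This suffices. Indeed, $m\ge c^{-2}$ gives $N\ge\eta^4Km/2$, so the average regret is then at least $\Delta N/4\ge cK\Delta m$.

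Modify the strategy so that it pulls only arm 1 once it has made $N$ other pulls. This does not change the probability of $\mathcal F$ in any model. From now on, all laws refer to the modified strategy.

Suppose that $P_0(\mathcal F)>3/4$. By Lemma 4, $P_1(\mathcal F)\ge1/2$.

Let $P_2$ be the law of the history under $\theta(x,i,\sigma)$, where $x\in\mathcal X_1$, $i\ne1$ and $\sigma$ are independent and uniform. These models belong to $\Theta\setminus\Theta_1^*$. On $\mathcal F$, arm 1 is pulled at least $n/2$ times. The assumption on the original strategy and Markov's inequality give $P_2(\mathcal F)\le2n^{-1/4}$.

We finish with the standard change-of-measure inequalities (Garivier et al., 2019). Data processing and ${\rm kl}(p,q)\ge p\log(1/q)-\log2$ give

$${\rm KL}(P_1,P_2)\ge\tfrac12\log\frac{n^{1/4}}2-\log2\ge\frac\lambda8-2 .$$

On the other hand,

$${\rm KL}(P_1,P_2)\overset{(a)}\le6ng^2+\frac{36N\Delta^2}{K-1}+\frac{6N\|\gamma^{\rm head}\|_2^2}{k_1}\overset{(b)}\le6+C_1\eta^4\lambda .$$

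For (a), we use joint convexity to compare $\theta(x)$ with $\theta(x,i,\sigma)$. We then apply the chain rule and the bound ${\rm kl}(p,q)\le6(p-q)^2$ on $[\frac14,\frac34]$. The expected pull counts under $\theta(x)$ do not depend on $(i,\sigma)$, and those outside arm 1 sum to at most $N$. Averaging over $i$ and $\sigma$ gives the last two terms. Step (b) follows from (2) and (3), with $C_1$ depending on $\varepsilon$ but not on $\eta$.

Fix $\eta$ small enough that $C_1\eta^4\le1/16$. The two bounds then contradict each other for $\lambda>128$. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 1.* Sort and rescale $x\ne0$ into a profile $\gamma$ with $\gamma_1=c/(2A)$, where $c$ is the constant of Theorem 3. Then $m=1/\Phi_n(\gamma)\le2\log n/\gamma_1^2$. Since $K\le n^{1/3}$, we have $Km\le\sqrt n$ for large $n$, and Theorem 3 applies with $g=0$.

Take an algorithm attaining $F$. Its first guarantee gives $\mathbb E_\theta[T_1(n)]\le2AK\log n/\gamma_1^2\le n^{3/4}$ for all $\theta\in\Theta\setminus\Theta_1^*$. Its second guarantee, together with claims (a)–(c) and the monotonicity of $F$, gives

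$$cK\Delta m\le\frac{3K\Delta}{F(\gamma)}+AK .$$

By (2), $c\Delta m\ge c/\gamma_1=2A$. Hence $F(\gamma)\le6\,\Phi_n(\gamma)/c$, and the claim follows by homogeneity. ∎

*Proof of Corollary 2.* Let $\Lambda_0=\kappa^2\log n+\|w\|^2$. The norm is nondecreasing in each $|x_j|$. Splitting $x$ as in Lemma 1(iii) gives

$$\|x\|\le\sqrt{2\Phi_n(x)}\,\big(\kappa\sqrt{\log n}+\|w\|\big),$$

so $\|x\|^2\le4\Lambda_0\Phi_n(x)$. Since $\Phi_n/16$ is attainable, so is $\|\cdot\|^2/(64\Lambda_0)$.

Conversely, suppose that $\|\cdot\|^2/\Lambda$ is attainable. Let $x'$ keep the $\lfloor K/2\rfloor$ largest entries of $x$ and zero the rest. Since $K\le3\lfloor K/2\rfloor$, we have $\|x\|\le3\|x'\|$. Corollary 1 with $\varepsilon=\frac12$ then gives $\|x\|^2\le9C\Lambda\,\Phi_n(x)$ for every $x$.

Apply this to $w$ and to a vector attaining $\kappa$. By Lemma 1(ii), $\|w\|^2\le18C\Lambda$ and $\kappa^2\log n\le9C\Lambda$. Therefore $\Lambda\ge\Lambda_0/(27C)$. ∎
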